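# Adaptive Experiments Can See Past the Marginals: Limits of Estimating the Median Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment on $n$ individuals with potential outcome vectors $\mathbf a,\mathbf b$ reveals only one of $a_i$ and $b_i$. The usual conclusion is that it can learn the two marginal distributions and nothing more, so that the Median Treatment Effect (MTE), the fraction harmed and the variance of the effects can only be bounded. Addanki and Bhandari formalized this limit through *variability*, and proved it for all adaptive designs, on average over i.i.d. populations. We show that for a fixed population the limit holds for designs with boundedly many rounds and fails for fully adaptive ones. Given the marginals, an optional stopping design consistently estimates the variance of the effects and, for binary outcomes, the entire joint distribution. It assumes nothing about the dependence between $\mathbf a$ and $\mathbf b$, and it remains valid if the given marginals are wrong. We also determine how far this goes. Suppose the marginal counts are known up to errors $e_a,e_b\ge1$. The average of a non-additive function $f(a_i,b_i)$ is estimable if and only if $e_ae_b=o(n)$, the number of rounds tends to infinity, and the non-additive part of $f$ has rank one. We find the optimal error up to constants in all these parameters. With exact marginals it is $\Theta(1/\sqrt{\log\log n})$.

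## 1 Introduction

Many questions about treatment effect heterogeneity concern the joint distribution of the potential outcomes. Examples are the median of $\mathbf a-\mathbf b$, the fraction of individuals harmed [Kallus, 2022], and the variance of the effects, which is the missing term in Neyman's variance formula [Aronow et al., 2014]. The standard approach takes the marginals as known and reports the range of the estimand over all their couplings [Makarov, 1982; Heckman et al., 1997; Fan and Park, 2010]. Randomization tests give finite-sample bounds on quantiles of the effects [Caughey et al., 2023; Du and Li, 2026].

Addanki and Bhandari [2024] asked whether any algorithm can do better in a finite population. They model an adaptive experiment as a decision tree, and measure the error of a median estimate by its distance in rank from the middle, called its *width*. From the marginals they compute a *minimum median width* $\epsilon^*$, which can be as large as $1/6$ for binary outcomes. They show that a Bernoulli design attains $\epsilon^*$ and that no valid algorithm improves on it, and they interpret this as instance optimality. Their lower bound, however, is an average over populations with i.i.d. individuals. It does not settle what can be learned about a fixed population.

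There is reason to suspect a difference. In a fixed population, the likelihood of a binary experiment depends on the joint distribution [Copas, 1973; Ding and Miratrix, 2019], and Christy and Kowalski [2024] use this to estimate the number of individuals harmed. But Chen et al. [2025] show that under complete randomization this information amounts to a single draw from a bivariate normal distribution, and does not allow consistent estimation. We answer the following questions for arbitrary designs.

> 1. **Does an experiment say anything once the marginals are known?** Yes. An adaptive design estimates the covariance of the potential outcomes. For binary outcomes, it approximates the MTE with vanishing width.
> 2. **When is variability the limit for a fixed population?** It is the limit, at high confidence, when the number of rounds is bounded. With full adaptivity, every population has a valid algorithm whose width on that population vanishes.
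> 3. **What are the true limits?** We characterize the estimable averages. We also give matching bounds in terms of the number of rounds and the accuracy of the marginals.

### 1.1 Technical Overview

#### 1.1.1 Learning from a Biased Control Group

Suppose the totals of $\mathbf a$ and $\mathbf b$ are known. Put a random set $S$ of $m$ individuals in control and treat the rest. We observe the total of $\mathbf b$ over $S$, and we get the total of $\mathbf a$ over $S$ by subtraction. After centering and scaling, call these $B$ and $A$. Then $A=\lambda B+\text{noise}$, where $\lambda$ is the regression slope of $\mathbf a$ on $\mathbf b$. Both $B$ and the noise have constant size, so we learn little about $\lambda$.

Now let $S$ grow, and stop when $B$ is unusually large. By the law of the iterated logarithm, $|B|$ reaches order $\sqrt{\log\log n}$. The noise is asymptotically independent of the stopping rule and keeps its constant size. Hence $A/B$ is consistent for $\lambda$.

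Stopping in this way is the classical "sampling to a foregone conclusion" [Robbins, 1952; Anscombe, 1954], and stopping is known to bias correlated secondary outcomes [Whitehead, 1986]. We use that bias as the signal, with a counterfactual as the secondary outcome.

#### 1.1.2 Inaccurate Marginals

Errors $e_a,e_b$ in the totals shift $A$ by about $e_a/\sqrt m$ and $B$ by about $e_b\sqrt m/n$. The product of the shifts is $e_ae_b/n$, which explains the threshold $e_ae_b=o(n)$. Moreover, at all but a few scales $m$, each shift is either negligible or so large that it is noticed. Searching a random window of scales therefore protects us against arbitrarily wrong totals.

#### 1.1.3 Optimality

The likelihood of a transcript is proportional to a sum of products of binomial coefficients, whatever the design. We construct changes to the hidden counts that preserve the transcript and change the corresponding product by only a constant factor. Their size is limited by how unbalanced the design can make the two arms, which we bound by martingale arguments.

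For outcomes with more than two values, we show that the imbalance must be one-sided. Up to ordinary sampling noise, the fraction of a type $(x,y)$ that is placed in control depends only on $x$ or only on $y$. This is why a design can learn a rank-one interaction and no more.

### 1.2 Our Contributions

The algorithm receives a *forecast* of the marginals. An input *matches* the forecast if its marginal counts are within $e_a$ and $e_b$ of it. For designs with $R$ rounds, put
$$\Gamma=\frac{n}{e_ae_b},\qquad L=\log\big(3+\min\{R,(\log\Gamma)^+\}\big).\tag{1}$$
The *interaction rank* of a $k\times k$ matrix $f$ is its rank after removing row and column means. Below, the number $k$ of outcome values is fixed. The lower bounds assume that the forecast probabilities are bounded away from zero.

**Theorem 1.1 (Estimable Averages (Informal)).** *Over inputs that match the forecast, the minimax expected error for estimating $\frac1n\sum_if(a_i,b_i)$ in $R$ rounds is*
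$$O(1/\sqrt n),\qquad \Theta(1/\sqrt L),\qquad \Theta(1)$$
*when the interaction rank of $f$ is $0$, is $1$, and is at least $2$, respectively.*

The first case is classical and includes the average treatment effect. The second includes the variance of the effects and the joint distribution function at a given point. Its upper bound also holds for continuous outcomes.

**Theorem 1.2 (Median Estimation (Informal)).** *For $k=2$ and every forecast, there is a median approximator that is valid on all inputs and has width $O(1/\sqrt L)$ on all matching inputs. This rate is optimal. For $k\ge3$, there are marginals for which the worst-case width is $\Omega(1)$ even if they are known exactly.*

**Theorem 1.3 (Variability and Adaptivity (Informal)).** *Fix a population up to relabeling of its individuals. Some algorithm that is valid on all inputs has width $O(1/\sqrt{\log\log n})$ on this population. If every type has a constant share of the population, then every algorithm with boundedly many rounds and small enough error probability has width at least roughly $\epsilon^*$ on it.*

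Thus no algorithm is instance optimal in the order-oblivious sense of Afshani et al. [2017]. Each population has an algorithm with vanishing width, while any single algorithm has width about $\epsilon^*$ or more on average over i.i.d. populations. There is no conflict with that averaged bound, or with the bounds of Chen et al. [2025]. The marginal counts of an i.i.d. population fluctuate by order $\sqrt n$, which places it at the threshold $\Gamma=\Theta(1)$.

## 2 Preliminaries and Problem Formulation

Outcomes lie in $\mathrm{PO}_k=\{0,\dots,k-1\}$ unless stated otherwise. The input $(\mathbf a,\mathbf b)$ is fixed, and there is no interference. Logarithms are natural unless a base is shown.

For matrices, $|M|$ is the largest absolute entry and $\langle M,M'\rangle$ is the entrywise inner product. The product $\circ$ and all scalar functions act entrywise. Let $\mathbf 1_{xy}$ be the matrix with a single one at $(x,y)$, and let
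$$D^{xy}=\mathbf 1_{xy}-\mathbf 1_{x0}-\mathbf 1_{0y}+\mathbf 1_{00}\qquad(x,y\ge1).$$
A matrix is *balanced* if its row and column sums vanish. For balanced $M$, the rounding $[M]=\sum_{x,y\ge1}\lfloor M_{xy}\rfloor D^{xy}$ is a balanced integer matrix with $|[M]-M|\le k^2$.

**Definition 2.1 (Table).** The *table* $N$ of an input counts the individuals of each *type* $(a_i,b_i)=(x,y)$. We call the input an *arrangement* of $N$. We write $\eta=N/n$, with marginals $\eta_a,\eta_b$. The table is *$\kappa$-interior* if all its entries are at least $\kappa n$.

**Definition 2.2 (Minimum Median Width [Addanki and Bhandari, 2024]).** Let $q_\ell(r,\eta)$ and $q_u(r,\eta)$ be the $\eta$-probabilities of $x-y<r$ and $x-y\le r$. A pair $(r,\epsilon)$ is *correct* if $q_\ell(r,\eta)\le\frac12+\epsilon$ and $q_u(r,\eta)\ge\frac12-\epsilon$. The *variability* of $r$ consists of the maximum of $q_\ell(r,\cdot)$ and the minimum of $q_u(r,\cdot)$ over all couplings of $\eta_a,\eta_b$. The *minimum median width* $\epsilon^*(\eta_a,\eta_b)$ is the least $\epsilon\ge0$ such that some $(r,\epsilon)$ is correct for all these couplings.

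Rounding $r$ to a nearest point of $\{-(k-1),\dots,k-1\}$ preserves correctness, so we consider only such estimates. Width $1/2$ is always correct.

**Definition 2.3 (Interaction Rank).** For a $k\times k$ matrix $f$, let $\theta_f=\langle f,N\rangle/n$. Let $\bar f=\Pi f\Pi$, where $\Pi$ is the orthogonal projection onto vectors with sum zero. The *interaction rank* of $f$ is the rank of $\bar f$.

The difference $f-\bar f$ is *additive*, that is, a function of $x$ plus a function of $y$.

**Definition 2.4 (Forecast).** A *forecast* is a pair of distributions $\tilde\eta_a,\tilde\eta_b$ with tolerances $e_a,e_b\in[1,n]$. An input *matches* it if $n\|\eta_a-\tilde\eta_a\|_1<e_a$ and $n\|\eta_b-\tilde\eta_b\|_1<e_b$.

If the forecast counts are integers, then $e_a=e_b=1$ means that the marginals are exact.

### 2.1 Formalizing the Algorithm

We use the model of Addanki and Bhandari [2024], and also count rounds.

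**Definition 2.5 (Feasible Decision Trees).** A *feasible decision tree* (FDT) repeatedly chooses an unassigned individual $i$ and observes either $a_i$ (treatment) or $b_i$ (control). When everyone has been assigned, it reaches a leaf and gives an output. It has *$R$ rounds* if the assignments form at most $R$ batches, each determined by the responses in earlier batches. A *randomized FDT* (RFDT) is a distribution over FDTs.

**Definition 2.6 (Error and Width).** An RFDT is a *$\delta$-error median approximator* if, on every input, its output $(\hat r,\epsilon)$ is correct with probability at least $1-\delta$. Its *width* on an input is $\mathbb E[\epsilon]$.

Correctness is required on all inputs, including those that do not match the forecast.

## 3 Variability & Adaptivity

This section contains the lower bounds. The input is always a uniformly random arrangement of a table, so by averaging it suffices to analyze a fixed FDT.

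Let $W_{xy}$ be the number of individuals of type $(x,y)$ that end in control, and let $Z=N-W$. Let $q$ be the fraction in control and $m=n\min\{q,1-q\}$ the size of the smaller arm. The *imbalance* is $X=W-qN$.

### 3.1 Bounds on the Imbalance

A design can create imbalance by stopping at a favorable time, or by exploiting what it knows about the unassigned individuals. The next lemma bounds both effects.

**Lemma 3.1 (Imbalance).** *For every $p>0$ there is $C=C(k,p)$ such that, for every table, every $R$-round FDT and all $s,s'>0$, the following hold together with probability at least $1-p$.*

1. $|X|\le Cm^{0.6}$.
2. *If $m\le s$, then $|X|\le C\sqrt s$. If $m\ge s'$, then $|X|\le Cm/\sqrt{s'}$.*
3. *If $s<m<s'$, then $|X|\le C\sqrt{m\log(3+\log(s'/s))}$.*
4. $|X|\le C\sqrt{m\log(3+R)}$.

*Proof.* Fix a type $(x,y)$ and an arm. Let $\chi_i$ indicate that the $i$th assigned individual goes to this arm, and let $I_i$ indicate that it has this type. Then $|X_{xy}|=|\sum_i\chi_i(I_i-\eta_{xy})|$. By a union bound over types and arms, it suffices to bound this sum, with $m'=\sum_i\chi_i$ in place of $m$.

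Let $\eta_{xy}+Y_i$ be the share of the type among the $r_i=n-i+1$ individuals unassigned before step $i$. Given the types of the first $i-1$ individuals, $\chi_i$ is determined and $I_i$ has mean $\eta_{xy}+Y_i$. Our sum equals
$$M_n+\sum_i\chi_iY_i,\qquad M_i=\sum_{j\le i}\chi_j(I_j-\eta_{xy}-Y_j).$$
Both $M$ and $Y$ are martingales starting at zero. Their increments satisfy $|M_i-M_{i-1}|\le\chi_i$ and $|Y_i-Y_{i-1}|\le1/r_i$. Call the running sum of the squares of these bounds the *clock*. The clock of $M$ counts assignments to the arm, and the clock of $Y_i$ is at most $2/r_i$. By the maximal Azuma–Hoeffding inequality, a martingale moves by more than $\lambda\sqrt v$ within clock time $v$ with probability at most $2e^{-\lambda^2/2}$.

For $j\ge0$, let $\zeta_j$ be the largest of the values $2^{-j/2}|M_i|$ at clock times at most $2^j$ and the values $2^{j/2}|Y_i|$ with $r_i\ge2^j$. Then $\Pr[\zeta_j>\lambda]\le4e^{-\lambda^2/4}$. Suppose $m'\le2^j$. Group the steps according to whether $r_i\ge2^j$, or $2^l\le r_i<2^{l+1}$ for some $l<j$. This gives
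$$|X_{xy}|\le2\sum_{l\le j}2^{l/2}\zeta_l .$$
By Jensen's inequality, a convex combination of uniformly sub-Gaussian variables is sub-Gaussian. So there are absolute constants $C',c'$ such that, for all $v>0$,
$$\Pr\big[m'\le v,\ |X_{xy}|>\lambda\sqrt v\big]\le C'e^{-c'\lambda^2}.$$
Items 1–3 follow by union bounds, with a large constant $C_0$. For item 1, take $(v,\lambda)=(2^j,C_02^{j/10})$. For item 2, take $(s,C_0)$ and $(2^js',C_02^{j/2})$. For item 3, take $v=2^js$ for $j\le1+\log_2(s'/s)$, with $\lambda=C_0\sqrt{\log(3+\log(s'/s))}$.

For item 4, put $\lambda=C_0\sqrt{\log(3+R)}$. For either martingale, the clock value $v_t$ at the end of round $t$ is known when that round begins. So, except with probability $2Re^{-\lambda^2/4}$, the following holds for all $t$: from the start of round $t$, the martingale moves by at most $\lambda\sqrt{v_t}$ while its clock is at most $2v_t$.

Split the rounds into epochs, where an epoch that begins with round $t$ contains all later rounds $t'$ with $v_{t'}\le2v_t$. Summing the resulting geometric series, the martingale has absolute value at most $4\lambda\sqrt{v_t}$ after each round $t$. Hence $|M_n|\le4\lambda\sqrt{m'}$ and $|Y_i^0|\le6\lambda/\sqrt{r_i}$, where $Y_i^0$ is the value of $Y$ at the first step of the round containing $i$.

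Given the history before a round, its $\chi_i$ are fixed and the variables $\sqrt{r_i}\,|Y_i-Y_i^0|$ are uniformly sub-Gaussian. By Jensen's inequality again, except with probability $C'Re^{-c'\lambda^2}$, every round satisfies
$$\sum\chi_i|Y_i-Y_i^0|\le\lambda\sum\chi_i/\sqrt{r_i},$$
where the sums run over the round. The $r_i$ are distinct positive integers, so $\sum_{i\le n}\chi_i/\sqrt{r_i}\le2\sqrt{m'}$. Altogether $|X_{xy}|\le18\lambda\sqrt{m'}$. ∎

### 3.2 Indistinguishable Populations

Draw $N$ uniformly from a finite set $\mathcal B$ of tables. A *state* is a triple $\omega=(P,N,W)$, where $P$ is the leaf reached. The leaf determines the row sums $Z_{x\cdot}$ and the column sums $W_{\cdot y}$, since these count the observed responses.

There are $n!/\prod N_{xy}!$ arrangements of $N$. If $0\le W\le N$ and the sums agree with $P$, the number that produce $\omega$ is $\prod_x Z_{x\cdot}!\prod_y W_{\cdot y}!/\prod_{x,y}(Z_{xy}!\,W_{xy}!)$. Therefore
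$$\Pr[\omega]=\frac{c(P)}{|\mathcal B|}\prod_{x,y}\binom{N_{xy}}{W_{xy}},\tag{2}$$
where $c(P)$ depends only on the leaf. This is the likelihood of Copas [1973], which keeps its form under adaptivity.

A *move* $h=(dW,dZ)$ is a pair of integer matrices such that $dW$ has zero column sums and $dZ$ has zero row sums. We write $dN=dW+dZ$. The state $\omega+h=(P,N+dN,W+dW)$ has the same leaf as $\omega$, so the algorithm cannot tell them apart.

We will choose moves separately for each leaf. We describe them for leaves with $q\le1/2$, where $m=qn$. For the other leaves, exchange the two arms and transpose all matrices.

Let $\rho_{xy}=W_{xy}/N_{xy}$ and $\xi=(\rho-q)\,n/\sqrt m$. Define
$$\operatorname{def}(h)=dW-\rho\circ dN,\qquad \Lambda(h)=-\langle dW,\log\rho\rangle-\langle dZ,\log(1-\rho)\rangle .$$
We call $h$ *cheap* at $\omega$ if $|\operatorname{def}(h)|=O(\sqrt m)$. We call $\omega$ *regular* if it satisfies item 1 of Lemma 3.1 and $m\ge m_*$.

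Throughout, all tables in $\mathcal B$ have entries $\Theta(n)$. The constant $m_*$ is chosen large in terms of the other constants, and $n$ is large in terms of $m_*$. In a regular state, $|\xi|=O(m^{0.1})$ and $0.9q\le\rho_{xy}\le1.1q$.

**Lemma 3.2 (Cost of a Move).** *Suppose $\Pr[\omega]>0$ and $N+dN\in\mathcal B$.*

*(a) If $\omega$ is regular and $h$ is cheap, then $\log(\Pr[\omega+h]/\Pr[\omega])=\Lambda(h)+O(1)$.*

*(b) If $m<m_*$ and $dW=0$, then $\Pr[\omega+h]=\Omega(\Pr[\omega])$.*

*Proof.* (a) Consider one entry, and use primes for $\omega+h$. We have $\rho'-\rho=\operatorname{def}(h)/N'=O(\sqrt m/n)$. Thus $W,W'=\Theta(m)$ and $Z,Z'=\Theta(n)$. Let $H$ be the binary entropy and $\mathrm{KL}$ the binary relative entropy. Stirling's formula gives
$$\log\binom{N'}{W'}-\log\binom NW=N'H(\rho')-NH(\rho)+O(1).$$
We also have the identity
$$N'H(\rho')-NH(\rho)=-dW\log\rho-dZ\log(1-\rho)-N'\,\mathrm{KL}(\rho'\|\rho).$$
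Here $0\le\mathrm{KL}(\rho'\|\rho)\le(\rho'-\rho)^2/(\rho(1-\rho))=O(1/n)$. Sum over the entries and use (2).

(b) By (2), the ratio is a product of $m$ factors $(N'_{xy}-j)/(N_{xy}-j)$ with $j<m_*$. Each factor is $\Omega(1)$. ∎

The next lemma shows that $\Lambda$ is automatically bounded for most states. We use it both to produce confusable states and to deduce properties of $\rho$.

**Lemma 3.3 (Cheap Moves).** *Let $h$ depend only on the leaf, and let $p>0$. Outside a set of states of probability at most $2p$, the following holds. If $\omega$ is regular, $h$ is cheap and $N\pm dN\in\mathcal B$, then $\Lambda(h)=O(1)$ and $\Pr[\omega\pm h]=\Omega(\Pr[\omega])$. The constants may depend on $p$.*

*Proof.* The map $\omega\mapsto\omega+h$ is injective. So the states with $\Pr[\omega+h]>\Pr[\omega]/p$ have total probability at most $p$, and likewise for $-h$. For the remaining states, Lemma 3.2(a) bounds both $\Lambda(h)$ and $\Lambda(-h)=-\Lambda(h)$ from above. Applying Lemma 3.2(a) again gives the second claim. ∎

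The *plain move* generated by a balanced integer matrix $dN$ with $|dN|\le n$ has $dW=[q\,dN]$. In a regular state it satisfies
$$|\operatorname{def}(h)|=O\Big(\frac{|dN|\,|\xi|\sqrt m}{n}+1\Big),\qquad \Lambda(h)=\frac{\langle dN,\xi^2\rangle}{2n(1-q)}+O(1).\tag{3}$$
The first bound is immediate. For the second, the entries of $dN$ and of $dW$ sum to zero, so
$$\Lambda(h)=\langle dN,\mathrm{KL}(q\|\rho)\rangle-\langle dW-q\,dN,\ \operatorname{logit}\rho-\operatorname{logit}q\rangle .$$
The last inner product is $O(1)$, and $\mathrm{KL}(q\|\rho)=\frac{\xi^2}{2n(1-q)}+O\big(\frac{|\xi|^3}{n\sqrt m}\big)$.

### 3.3 Variability Is the Limit for Bounded Rounds

With boundedly many rounds, $\xi$ is bounded. A single plain move then takes us to any other interior table with the same marginals, including those that nearly attain the variability.

**Theorem 3.4 (Lower Bound for a Fixed Population).** *For all $k,R$ and $\kappa,\beta>0$ there are $\delta_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and let $N$ be $\kappa$-interior. Every $R$-round $\delta_0$-error median approximator has width at least $\epsilon^*(\eta_a,\eta_b)-\beta$, on average over the arrangements of $N$.*

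*Proof.* We may assume $\beta<\epsilon^*$. For each estimate $r$, take the two couplings $\eta'$ that attain its variability, and form
$$N'=N+[(1-\beta/4)(n\eta'-N)].$$
This gives at most $4k$ tables with the marginals of $N$. For large $n$, each is $(\beta\kappa/8)$-interior, and $N'/n$ is at total variation distance less than $\beta/2$ from $\eta'$. So every output with $\epsilon\le\epsilon^*-\beta/2$ is incorrect for one of these tables.

Fix one such $N'$, and let $\mathcal B=\{N,N'\}$ and $p=\beta/(8k)$. Under $N$, with probability at least $1-p$, Lemma 3.1 applies and $|X|=O(\sqrt m)$. Take $dN=N'-N$. Use the plain move if $m\ge m_*$, and use $dW=0$ otherwise. By (3) and Lemma 3.2, $\Pr[\omega+h]\ge c\Pr[\omega]$ for a constant $c>0$. The map is injective and preserves the leaf. Hence every set $\mathcal E$ of leaves satisfies
$$\Pr\nolimits_N[\mathcal E]\le p+\Pr\nolimits_{N'}[\mathcal E]/c .$$

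Apply this to the leaves that are incorrect for $N'$, and average over the FDTs. With $\delta_0=cp$, a union bound gives $\Pr_N[\epsilon\le\epsilon^*-\beta/2]\le8kp=\beta$. The width is therefore at least $(1-\beta)(\epsilon^*-\beta/2)\ge\epsilon^*-\beta$. ∎

### 3.4 Bounds for All Adaptive Designs

For general designs there are two further ideas. If the smaller arm is very small or very large, uncertainty in the marginals absorbs the imbalance, so only about $\log\Gamma$ scales are useful. If the interaction rank is at least two, we can move in a direction orthogonal to the imbalance.

**Theorem 3.5 (Lower Bound for Any RFDT).** *Fix $k$, $\kappa>0$ and $f$ with $\bar f\ne0$. There are $c,\delta_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $N^\circ$ be $\kappa$-interior, and let $\theta^\circ=\langle f,N^\circ\rangle/n$. Let the forecast consist of the marginals of $N^\circ$, with any tolerances. Then no $R$-round RFDT distinguishes matching inputs with $\theta_f>\theta^\circ+\epsilon$ from matching inputs with $\theta_f<\theta^\circ-\epsilon$ with error probability at most $\delta_0$, where*

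*(a) $\epsilon=c/\sqrt L$ in general;*

*(b) $\epsilon=c$ if $f$ has interaction rank at least two.*

*Proof.* In both parts, $\mathcal B$ is a set of $(\kappa/2)$-interior tables that match the forecast. Call $h$ *decisive* at $\omega$ if $\Pr[\omega\pm h]\ge c'\Pr[\omega]$ for a constant $c'>0$, and
$$\theta_f(\omega+h)>\theta^\circ+\epsilon,\qquad\theta_f(\omega-h)<\theta^\circ-\epsilon .$$
The FDT then errs on one of $\omega\pm h$. Suppose we attach at most two moves to each leaf so that, with probability at least $p_0/2$, one of them is decisive. Each erring state arises in at most four ways, so the error probability is at least $c'p_0/8$. This proves the theorem.

We will specify a set of *central* tables, of probability at least a constant $p_0$. We apply Lemmas 3.1 and 3.3 a bounded number of times, with $p$ so small that all exceptional states together have probability at most $p_0/2$. It remains to find decisive moves for the central states that are not exceptional.

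**Part (a): the prior.** Since $f$ is not additive, it has a non-additive $2\times2$ submatrix. Fix the individuals of all other types at known positions. An algorithm for the whole population gives one for the remaining $n'\ge4\kappa n$ individuals. Capping the tolerances at $n'$, the new values of $\Gamma$ and $L$ are at most constant multiples of the old ones. So we may assume $k=2$. Let $D=D^{11}$. Negating $f$ if necessary, we may assume $g=\langle f,D\rangle>0$.

Describe a table by
$$t=N_{11}-N^\circ_{11},\qquad u=N_{1\cdot}-N^\circ_{1\cdot},\qquad v=N_{\cdot1}-N^\circ_{\cdot1}.$$
Then $n(\theta_f-\theta^\circ)=gt+O(|u|+|v|)$. Put
$$\gamma=c_1/\sqrt L,\qquad\tau=\lfloor\gamma n\rfloor,\qquad U=\lfloor c_0\gamma e_a\rfloor,\qquad V=\lfloor c_0\gamma e_b\rfloor .$$
Let $\mathcal B$ be the box $|t|\le4\tau$, $|u|\le U$, $|v|\le V$. Choose $c_0\le1$, depending only on $f$, so that the term $O(|u|+|v|)$ is at most $g\tau/8$. The small constant $c_1\le\kappa/12$ is chosen below.

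The central tables are those with $|t|\le\tau/4$, $|u|\le U/2$ and $|v|\le V/2$. They have probability at least $p_0=1/200$. Take $\epsilon=g\gamma/10$. If $m<m_*$, the move with $dW=0$ and $dN=\tau D$ is decisive by Lemma 3.2(b). Otherwise, by Lemma 3.3, it suffices to find a cheap move, determined by the leaf, whose changes to the coordinates satisfy
$$\tau/2\le dt\le2\tau,\qquad|du|\le U/2,\qquad|dv|\le V/2.\tag{4}$$

**Part (a): the useful scales.** By (3), the plain move generated by $\tau D$ works whenever $|X|=O(\sqrt{mL})$. If $R\le(\log\Gamma)^+$, this bound follows from item 4 of Lemma 3.1, and we are done. Otherwise, put
$$s=\Big(\frac{U+1}4\Big)^2,\qquad s'=\Big(\frac{4n}{V+1}\Big)^2 .$$
Then $s'/s\le(16\Gamma/(c_0\gamma)^2)^2$. So item 3 gives $|X|=O(\sqrt{mL})$ when $s<m<s'$, with a constant that may depend on $c_1$.

**Part (a): the other scales.** The implied constants in this step do not depend on $c_1$.

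Suppose $m\le s$, so that $\sqrt m\le U/2$. For each $y$, consider the move $dW=\lfloor\sqrt m\rfloor(\mathbf 1_{1y}-\mathbf 1_{0y})$, $dZ=0$. It is cheap, and with either sign it keeps central tables in $\mathcal B$. Lemma 3.3 gives $\sqrt m\log(\rho_{1y}/\rho_{0y})=O(1)$, and hence
$$\rho_{1y}-\rho_{0y}=O(\sqrt m/n).\tag{5}$$
Suppose $m\ge s'$, so that $n/\sqrt m\le V/2$. The same argument with $dW=0$, $dZ=\lfloor n/\sqrt m\rfloor(\mathbf 1_{x1}-\mathbf 1_{x0})$ gives
$$\rho_{x1}-\rho_{x0}=O(\sqrt m/n).\tag{6}$$

*Case 1: $m\le s$ and $m\ge s'$.* By (5) and (6), all entries of $\rho$ are within $O(\sqrt m/n)$ of their weighted average $q$. Thus $|\xi|=O(1)$, and the plain move works.

*Case 2: $m\le s$ and $m<s'$.* The leaf determines $\hat\rho_y=W_{\cdot y}/N^\circ_{\cdot y}$. Since $V<4n/\sqrt m$, it differs from $W_{\cdot y}/N_{\cdot y}$ by $O(qV/n)=O(\sqrt m/n)$. By (5), $\rho_{xy}=\hat\rho_y+O(\sqrt m/n)$. Take
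$$dZ=\lfloor(1-q)\tau\rfloor D,\qquad dW_{xy}=\Big\lfloor\frac{(1-q)\tau\hat\rho_y}{1-\hat\rho_y}\Big\rfloor D_{xy}.$$
This is a move, and it is cheap because
$$\operatorname{def}(h)_{xy}=(1-q)\tau D_{xy}\frac{\hat\rho_y-\rho_{xy}}{1-\hat\rho_y}+O(1)=O(\sqrt m).$$
We have $dv=0$ and $dt=(1-q)\tau/(1-\hat\rho_1)+O(1)$. By item 2 of Lemma 3.1,
$$|du|=O(\tau|\hat\rho_1-\hat\rho_0|+1)=O\big(\gamma(|X|+\sqrt m)+1\big)=O(\gamma U+1).$$
Since $U\ge2\sqrt{m_*}$, (4) holds when $c_1$ is small and $m_*$ is large.

*Case 3: $m>s$ and $m\ge s'$.* The leaf determines $\hat\rho_x=1-Z_{x\cdot}/N^\circ_{x\cdot}$. Since $U<4\sqrt m$, it differs from $W_{x\cdot}/N_{x\cdot}$ by $O(U/n)=O(\sqrt m/n)$. By (6), $\rho_{xy}=\hat\rho_x+O(\sqrt m/n)$. Take
$$dW=\lfloor q\tau\rfloor D,\qquad dZ_{xy}=\Big\lfloor\frac{q\tau(1-\hat\rho_x)}{\hat\rho_x}\Big\rfloor D_{xy}.$$
This is a move, and $\operatorname{def}(h)_{xy}=q\tau D_{xy}(\hat\rho_x-\rho_{xy})/\hat\rho_x+O(1)=O(\sqrt m)$. We have $du=0$ and $dt=q\tau/\hat\rho_1+O(1)$. By item 2 of Lemma 3.1,
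$$|dv|=O\Big(\frac\tau q|\hat\rho_1-\hat\rho_0|+1\Big)=O\Big(\frac{\gamma n(|X|+\sqrt m)}m+1\Big)=O(\gamma V+1).$$
Since $V\ge2\sqrt n$, (4) holds when $c_1$ is small. This proves (a).

**Part (b): the prior.** Let $\sigma_2>0$ be the second singular value of $\bar f$, and let $\tau=\lfloor\kappa n/(4k^2)\rfloor$. Let $\mathcal B$ consist of the tables $N^\circ+\sum_{x,y\ge1}t_{xy}D^{xy}$ with integers $|t_{xy}|\le2\tau$. They all have exactly the forecast marginals.

A table is central if all $|t_{xy}|\le c_0\tau$. Here $c_0\le1/2$ is small enough to ensure $n|\theta_f-\theta^\circ|\le\sigma_2\tau/2$. Take $\epsilon=\sigma_2\tau/(4n)$, which is bounded below by a constant.

Let $E$ be a balanced matrix of Frobenius norm one with $\langle f,E\rangle\ge\sigma_2$, and let $dN=[\tau E]$. For central $N$, the tables $N\pm dN$ lie in $\mathcal B$ and have the required values of $\theta_f$. If $m<m_*$, use $E=\bar f/\|\bar f\|_F$ and $dW=0$. Otherwise, we need a cheap move with $dN$ of this form.

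**Part (b): the imbalance is one-sided.** The moves $dW=-dZ=\lfloor\sqrt m\rfloor D^{xy}$ are cheap. By Lemma 3.3, $\sqrt m\,\langle D^{xy},\operatorname{logit}\rho\rangle=O(1)$. Since
$$\operatorname{logit}\rho=\operatorname{logit}q+\frac{\xi}{(1-q)\sqrt m}+O(|\xi|^2/m),$$
we get $\langle D^{xy},\xi\rangle=O(1)$. Equivalently,
$$\xi_{xy}=\xi_{00}+\alpha_x+\beta_y+O(1),\qquad\alpha_x=\xi_{x0}-\xi_{00},\quad\beta_y=\xi_{0y}-\xi_{00}.\tag{7}$$
Write $|\alpha|,|\beta|$ for the maximum norms. The entries of $\eta\circ\xi=X/\sqrt m$ sum to zero, so $|\xi|=O(1+|\alpha|+|\beta|)$.

Let $z$ be one plus the largest absolute row or column sum of $X/\sqrt m$. As the marginals are fixed, the leaf determines $z$. Clearly $z\le1+|\xi|$. Conversely, (7) gives
$$\tfrac\kappa2|\xi|^2\le\langle X/\sqrt m,\xi\rangle=O(z|\xi|),$$
so $|\xi|=O(z)$.

By (3), the plain move generated by $\lfloor\tau/z\rfloor D^{xy}$ is therefore cheap. Note that $\tau/z$ is large, since $z=O(n^{0.1})$. Lemma 3.3 and (3) now give $\langle D^{xy},\xi^2\rangle=O(z)$. On the other hand, expanding (7) gives $\langle D^{xy},\xi^2\rangle=2\alpha_x\beta_y+O(z)$. Hence
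$$|\alpha|\,|\beta|=O(1+|\alpha|+|\beta|),$$
which implies $\min\{|\alpha|,|\beta|\}=O(1)$.

**Part (b): the move.** Suppose $|\alpha|=O(1)$. Then $\rho_{xy}=\hat\rho_y+O(\sqrt m/n)$, where $\hat\rho_y=W_{\cdot y}/N_{\cdot y}$ is determined by the leaf. Let $Q$ be the orthogonal projection onto the vectors orthogonal to both $\hat\rho$ and the all-ones vector. The matrix $\bar f-\bar fQ$ has rank at most one, so $\|\bar fQ\|_F\ge\sigma_2$.

The matrix $E=\bar fQ/\|\bar fQ\|_F$ is balanced, and $\langle f,E\rangle=\|\bar fQ\|_F\ge\sigma_2$. Since $E\hat\rho=0$, the matrix $E\operatorname{diag}(\hat\rho)$ is also balanced. Thus
$$dN=[\tau E],\qquad dW=[\tau E\operatorname{diag}(\hat\rho)]$$
defines a move. It is cheap, because $\operatorname{def}(h)_{xy}=\tau E_{xy}(\hat\rho_y-\rho_{xy})+O(1)=O(\sqrt m)$.

If $|\beta|=O(1)$, use the transposed construction with $\hat\rho_x=W_{x\cdot}/N_{x\cdot}$, which the leaf also determines. We have attached two moves to each leaf, and by Lemma 3.3 one of them is decisive. ∎

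By Markov's inequality, Theorem 3.5 gives both lower bounds of Theorem 1.1. It also gives those of Theorem 1.2.

**Corollary 3.6 (Lower Bound on Width).** *For each $k\ge2$, small enough constant $\delta$ and large $n$, there are forecast marginals with the following property, for all tolerances. Every $R$-round $\delta$-error median approximator has width $\Omega(1/\sqrt L)$ on some matching input. If $k\ge3$, the bound is $\Omega(1)$.*

*Proof.* Let $f(x,y)=\mathbf 1\{x\le y\}$, so that $\theta_f=q_u(0,\eta)$. Its adjacent second differences are
$$f(x,y)-f(x+1,y)-f(x,y+1)+f(x+1,y+1)=\mathbf 1\{x=y\}-\mathbf 1\{x=y+1\}.$$
They form an invertible $(k-1)\times(k-1)$ matrix, so $f$ has interaction rank $k-1$.

Choose an interior $N^\circ$ with $\theta^\circ=1/2+O(1/n)$, and take $\epsilon,\delta_0$ from Theorem 3.5. A correct output of width at most $\epsilon/2$ has $\hat r\le0$ when $\theta_f>\theta^\circ+\epsilon$, and has $\hat r>0$ when $\theta_f<\theta^\circ-\epsilon$. Suppose $\delta\le\delta_0/2$ and the expected width is at most $\delta_0\epsilon/4$ on all matching inputs. By Markov's inequality, we could then distinguish the two cases with error at most $\delta_0$, a contradiction. ∎

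## 4 Algorithm

Section 4.1 gives the basic estimator, for outcomes in arbitrary sets. Section 4.2 applies it to the median.

### 4.1 Estimating a Product

Let $\varphi,\psi$ map outcomes to $[0,1]$. Let $\mu_a$, $\mu_b$ and $\theta$ be the population averages of $\varphi(a_i)$, $\psi(b_i)$ and $\varphi(a_i)\psi(b_i)$. The algorithm needs forecasts of only two numbers, $\tilde\mu_a,\tilde\mu_b\in[0,1]$. It outputs an estimate $\hat\theta$, or the symbol $\perp$ to reject the forecast. Its *loss* is $\min\{1,|\hat\theta-\theta|\}$, and the loss of $\perp$ is $1$.

By exchanging the arms, assume $e_a\le e_b$. Given $\delta\in(0,1)$, put
$$K=\lceil8/\delta\rceil,\qquad J=\Big\lfloor\min\Big\{R-1,\frac{\log_2\Gamma}{4K}\Big\}\Big\rfloor .$$
The algorithm searches one of $K$ windows, each containing $J$ scales. It uses at most $J+1\le R$ rounds and treats the individuals symmetrically.

> **Algorithm 1: Stop-and-Subtract**
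>
> 1. Draw $w$ uniformly from $\{0,\dots,K-1\}$. Set $m_j=e_a^2\,\Gamma^{1/4}4^{wJ+j}$ and $p_j=m_j/n$ for $j=1,\dots,J$.
> 2. Draw $z$ uniformly from $[\frac14\sqrt{\log J},\frac12\sqrt{\log J}]$. Draw independent uniform $\pi_1,\dots,\pi_n\in[0,1]$, and let $S_j=\{i:\pi_i\le p_j\}$.
> 3. In round $j$, put the unassigned members of $S_j$ in control, and compute $B_j=m_j^{-1/2}\sum_{i\in S_j}(\psi(b_i)-\tilde\mu_b)$. Let $\hat\sigma^2$ be the empirical variance of $\psi(b_i)$ on $S_1$, or zero if $S_1$ is empty.
> 4. Stop at the first $j$ with $|B_j|\ge\hat\sigma z$, or at $J$ if there is none. Call this index $T$.
> 5. Treat everyone outside $S_T$, and compute $A_T=-m_T^{-1/2}\sum_{i\notin S_T}(\varphi(a_i)-\tilde\mu_a)$.
> 6. If $|A_T|>J$ or $|B_T|>J$, return $\perp$.
> 7. If $\hat\sigma>1/\sqrt{\log J}$ and $|B_T|\ge\hat\sigma z$, return $\hat\theta=\tilde\mu_a\tilde\mu_b+\hat\sigma^2A_T/B_T$. Otherwise return $\hat\theta=\tilde\mu_a\tilde\mu_b$.

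We use Yurinskii's coupling in the following form [Pollard, 2002, Chapter 10, Theorem 10]. Let $V$ be a sum of independent centered vectors $V_i\in\mathbb R^d$. For $t>0$, put $\Delta=d\,t^{-3}\sum_i\mathbb E\|V_i\|_2^3$. Then $V$ can be coupled with a centered Gaussian vector $V'$ of the same covariance so that, for an absolute constant $C$,
$$\Pr[\|V-V'\|_2>3t]\le C\Delta\,(1+|\log\Delta|/d).$$

**Theorem 4.1 (Product Estimator).** *For every $\delta\in(0,1)$ there is $C_\delta$ such that, with $\epsilon=C_\delta/\sqrt L$, some $R$-round RFDT has the following properties.*

1. *(Accuracy.) If $n|\mu_a-\tilde\mu_a|\le e_a$ and $n|\mu_b-\tilde\mu_b|\le e_b$, its expected loss is at most $\epsilon$.*
2. *(Validity.) On every input, with probability at least $1-\delta$, either it returns $\perp$, or all of $|\hat\theta-\theta|$, $|\tilde\mu_a-\mu_a|$ and $|\tilde\mu_b-\mu_b|$ are at most $\epsilon$.*

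*Proof.* If $\epsilon\ge1$, return $\hat\theta=0$. Otherwise run Algorithm 1. By taking $C_\delta$ large, we may assume that $J$ is large in terms of $\delta$ and that $\log J\ge L/2$. All implied constants below are absolute.

Since $4^{KJ}\le\Gamma^{1/2}$, $e_a^2\le n/\Gamma$ and $\Gamma\ge2^{32J}$, every scale in every window satisfies
$$m_j\ge2^{8J},\qquad p_j\le2^{-8J},\qquad\frac{e_a}{\sqrt{m_j}}\le2^{-4J},\qquad\frac{e_b\sqrt{m_j}}n\le2^{-4J}.\tag{8}$$

Let $\alpha_i=\varphi(a_i)-\mu_a$, $\beta_i=\psi(b_i)-\mu_b$ and $\sigma^2=\frac1n\sum_i\beta_i^2$. Let $A_j^\circ$ and $B_j^\circ$ be the sums of $\alpha_i$ and of $\beta_i$ over $S_j$, divided by $\sqrt{m_j}$. Define $A_j$ for every $j$ as in line 5. Because $\sum_i\alpha_i=0$,
$$A_j=A_j^\circ-\Big(1-\frac{|S_j|}n\Big)\frac{n(\mu_a-\tilde\mu_a)}{\sqrt{m_j}},\qquad B_j=B_j^\circ+\frac{|S_j|}{m_j}\sqrt{m_j}\,(\mu_b-\tilde\mu_b).\tag{9}$$

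Let $\mathcal E$ be the event that $|\hat\sigma-\sigma|\le J^{-2}$ and that, for all $j$,
$$m_j/2\le|S_j|\le2m_j,\qquad|A_j^\circ|,|B_j^\circ|\le J/2 .$$
The variables $A_j^\circ,B_j^\circ$ are centered with variance at most one. Given its size, $S_1$ is a uniform sample. So Chebyshev's inequality and (8) give $\Pr[\mathcal E]=1-O(1/J)$ in every window.

**Step 1: the window.** The two *shifts* are $n|\mu_a-\tilde\mu_a|/\sqrt{m_j}$ and $\sqrt{m_j}\,|\mu_b-\tilde\mu_b|$. Call a window *quiet* if both are at most $J^{-3}$ throughout it. Call it *loud* if one of them is at least $4J$ throughout it.

A nonzero shift changes monotonically by a factor of two from each scale to the next. So it lies in $(J^{-3},4J)$ for at most $J$ consecutive scales, and these meet at most two windows. Hence the chosen window is quiet or loud with probability at least $1-4/K\ge1-\delta/2$. Under the hypothesis of item 1, every window is quiet by (8).

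In a loud window, (9) shows that the algorithm returns $\perp$ on $\mathcal E$. In a quiet window, both forecasts are within $J^{-3}$ of the true means. Moreover, on $\mathcal E$,
$$|A_j-A_j^\circ|,\ |B_j-B_j^\circ|\le2J^{-3},\tag{10}$$
so the algorithm does not return $\perp$.

It remains to show that the expected loss in a fixed quiet window is $O(1/\sqrt{\log J})$. This gives item 1. It also gives item 2: for large $C_\delta$, Markov's inequality bounds the failure probability in a quiet window by $\delta/2$, and in a loud window it is $O(1/J)\le\delta/2$.

**Step 2: small variance.** By Cauchy–Schwarz, $|\theta-\mu_a\mu_b|\le\sigma/2$. So on $\mathcal E$, the output has loss $O(1/\sqrt{\log J})$ whenever $\hat\sigma\le1/\sqrt{\log J}$. This covers all of $\mathcal E$ if $\sigma<1/(2\sqrt{\log J})$. From now on, assume $\sigma\ge1/(2\sqrt{\log J})$.

**Step 3: Gaussian approximation.** Let $\lambda=(\theta-\mu_a\mu_b)/\sigma^2$ and $r_i=\alpha_i-\lambda\beta_i$. Then $|\lambda|\le\sqrt{\log J}$, and
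$$\sum_ir_i=\sum_ir_i\beta_i=0,\qquad\sum_ir_i^2\le n .$$
The vector $(B_j^\circ,\ A_j^\circ-\lambda B_j^\circ)_{j\le J}\in\mathbb R^{2J}$ is the sum of the independent centered vectors
$$V_i=\Big(m_j^{-1/2}\big(\mathbf 1\{\pi_i\le p_j\}-p_j\big)(\beta_i,r_i)\Big)_{j\le J}.$$
They satisfy $\sum_i\mathbb E\|V_i\|_2^3=O(J^2m_1^{-1/2})=O(J^22^{-4J})$. By Yurinskii's coupling, the sum is within $J^{-3}$ of a Gaussian vector $(G_j,H_j)_{j\le J}$ with the same covariance, except with probability $O(1/J)$. We construct this coupling independently of $z$.

Since $\sum_ir_i\beta_i=0$, the vectors $G$ and $H$ are independent. Also $\mathbb EH_j^2\le1$ for all $j$. The vector $G$ has the law of $\big(\sigma(\mathsf W(p_j)-p_j\mathsf W(1))/\sqrt{p_j}\big)_j$, where $\mathsf W$ is a standard Brownian motion.

**Step 4: the stopping rule.** Since $p_j=4p_{j-1}$, this representation gives
$$\frac{G_j-G_{j-1}/2}{\sigma}=\frac{\mathsf W(p_j)-\mathsf W(p_{j-1})}{\sqrt{p_j}}-\frac34\sqrt{p_j}\,\mathsf W(1).$$
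The first terms on the right are $J-1$ independent $\mathcal N(0,3/4)$ variables. Each exceeds $1.1\sqrt{\log J}$ with probability at least $J^{-0.9}$. The second terms are negligible by (8). Hence, with probability $1-O(1/J)$, the left side exceeds $\sqrt{\log J}$ for some $j$. In that case
$$\max_j|G_j|\ge\tfrac23\sigma\sqrt{\log J}>\sigma z .$$

Let $T'$ be the first $j$ with $|G_j|\ge\sigma z$, or $J$ if there is none. It is a function of $(G,z)$, so it is independent of $H$. Therefore $\mathbb E|H_{T'}|\le1$.

Suppose that $\mathcal E$ holds and the coupling succeeds. By (10), the tests $|B_j|\ge\hat\sigma z$ and $|G_j|\ge\sigma z$ can disagree only if
$$\big||G_j|-\sigma z\big|\le3J^{-3}+J^{-2}\sqrt{\log J}.$$
The variable $\sigma z$ is independent of $G$ and uniform on an interval of length at least $1/8$. So this inequality holds for some $j$ with probability $O(\sqrt{\log J}/J)$.

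**Step 5: the error.** Except with probability $O(J^{-1/2})$, the event $\mathcal E$ holds, $T=T'$, $|B_T|\ge\hat\sigma z$, and $|A_T-\lambda B_T|\le|H_{T'}|+1$. If $\hat\sigma\le1/\sqrt{\log J}$, Step 2 applies. Otherwise,
$$\Big|\frac{\hat\sigma^2A_T}{B_T}-\lambda\sigma^2\Big|\le\frac{\hat\sigma^2|A_T-\lambda B_T|}{|B_T|}+|\lambda|\,|\hat\sigma^2-\sigma^2|\le\frac{|H_{T'}|+1}{z}+O(1/J).$$
We have $\theta=\mu_a\mu_b+\lambda\sigma^2$ and $z\ge\frac14\sqrt{\log J}$. Taking expectations, the loss is $O(1/\sqrt{\log J})$. ∎

*Proof of the upper bounds in Theorem 1.1.* If $f$ is additive, the Bernoulli design estimates $\theta_f$ with error $O(n^{-1/2})$. If $f$ has interaction rank one, it is a multiple of some $\varphi(x)\psi(y)$, with $\varphi,\psi$ taking values in $[0,1]$, plus an additive function. Apply Theorem 4.1 to the product, clipping $\hat\theta$ to $[0,1]$ and replacing $\perp$ by $0$. The forecast gives the additive part with error $O((e_a+e_b)/n)=O(\min\{1,1/\Gamma\})=O(1/\sqrt L)$. ∎

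**Remark 4.2 (Continuous Outcomes).** For outcomes in $[0,1]$, take $\varphi$ and $\psi$ to be the identity. The sets $S_1$ and $\{1,\dots,n\}\setminus S_J$ are large uniform samples, observed in control and in treatment respectively. They estimate the second moments of $\mathbf b$ and $\mathbf a$. So the variance of $\mathbf a-\mathbf b$ is estimable at rate $1/\sqrt L$ from forecasts of the two means alone.

### 4.2 Approximating the Median

For binary outcomes, one product and the two means determine the table. For larger $k$, one random product suffices to check a proposed table, as in the matrix verification method of Freivalds [1977].

**Theorem 4.3 (Median Approximators).** *Fix $\delta\in(0,1)$.*

*(a) Let $k=2$. For every forecast and every $R$, there is an $R$-round $\delta$-error median approximator with width $O_\delta(1/\sqrt L)$ on every matching input.*

*(b) For every $k$ and every table $\tilde N$, there is a $\delta$-error median approximator with width $O_\delta(k^2/\sqrt{\log\log n})$ on every arrangement of $\tilde N$.*

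*Proof.* For a real matrix $\hat\eta$ whose entries sum to one, let $\operatorname{med}(\hat\eta)$ be the least integer $r$ with $\sum_{x-y\le r}\hat\eta_{xy}\ge1/2$. This estimate is correct with any width that is at least $\|\hat\eta-\eta\|_1$, the sum of the absolute entrywise differences. In both parts we cap widths at $1/2$, and we output $(0,1/2)$ if the estimator returns $\perp$.

(a) Apply Theorem 4.1 with $\varphi(x)=x$ and $\psi(y)=y$, so that $\theta=\eta_{11}$. Let $\hat\eta$ be the matrix with the forecast marginals and $\hat\eta_{11}=\hat\theta$. Output $(\operatorname{med}(\hat\eta),8\epsilon)$. By validity, on every input, with probability at least $1-\delta$ we either get $\perp$ or have $\|\hat\eta-\eta\|_1\le8\epsilon$. By accuracy, $\Pr[\perp]\le\epsilon$ on matching inputs. The width there is at most $9\epsilon$.

(b) Let $\tilde\eta=\tilde N/n$. Draw $\varphi,\psi$ independently and uniformly from $[0,1]^k$, and let $\tilde\mu_a,\tilde\mu_b,\tilde\theta$ be the three averages under $\tilde\eta$. Apply Theorem 4.1 with error $\delta/2$, $e_a=e_b=1$ and $R=n$. Output $\operatorname{med}(\tilde\eta)$ with width
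$$64k^2\delta^{-2}\big(|\hat\theta-\tilde\theta|+\epsilon\big).$$
On arrangements of $\tilde N$ we have $\theta=\tilde\theta$, so accuracy gives the claimed width.

For correctness, consider any input, and let $M=\eta-\tilde\eta$. We may assume $M\ne0$. Choose an entry with $|M_{xy}|=|M|$, and put $s=\delta/8$. Conditioning on all coordinates of $\psi$ except $\psi(y)$ shows that $|(M\psi)_x|>s|M|$ with probability at least $1-2s$. In that case, the same argument for $\varphi(x)$ shows that
$$|\theta-\tilde\theta|=|\varphi^{\mathsf T}M\psi|>s^2|M|$$
with probability at least $1-2s$. Thus $\|M\|_1\le64k^2\delta^{-2}|\theta-\tilde\theta|$ with probability at least $1-\delta/2$. Together with validity, this shows that the output is correct with probability at least $1-\delta$. ∎

Part (a) and Corollary 3.6 prove Theorem 1.2. Part (b) and Theorem 3.4 prove Theorem 1.3. In particular, consider the marginals $(1/3,2/3)$ and $(2/3,1/3)$, for which $\epsilon^*=1/6$. A single valid algorithm has width $O(1/\sqrt{\log\log n})$ on every population with these marginals.

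## 5 Conclusion

In a fixed population, the marginals do not exhaust what an experiment can learn. Given accurate marginals, an adaptive design estimates any chosen rank-one interaction between the potential outcomes, and no design estimates an interaction of higher rank. For binary outcomes, rank one is enough to recover the joint distribution.

The gain is expensive. Error $\epsilon$ requires $\exp(\Omega(1/\epsilon^2))$ rounds, a population that is doubly exponential in $1/\epsilon^2$, and forecasts with $e_ae_b\ll n$. Our results therefore describe what is possible in principle, and they justify bounds based on the marginals for designs with few rounds. It remains open to determine the best width that a fully adaptive design can guarantee from exact marginals when $k\ge3$.

## References

- R. Addanki and S. Bhandari. Limits of approximating the median treatment effect. *COLT*, 2024.
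- P. Afshani, J. Barbay and T. M. Chan. Instance-optimal geometric algorithms. *Journal of the ACM*, 2017.
- F. J. Anscombe. Fixed-sample-size analysis of sequential observations. *Biometrics*, 1954.
- P. M. Aronow, D. P. Green and D. K. K. Lee. Sharp bounds on the variance in randomized experiments. *Annals of Statistics*, 2014.
- D. Caughey, A. Dafoe, X. Li and L. Miratrix. Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. *JRSS B*, 2023.
- J. Chen, J. Roth and J. Spiess. Testing monotonicity in a finite population. arXiv:2512.25032, 2025 (revised 2026).
- N. Christy and A. E. Kowalski. Counting defiers: a design-based model of an experiment can reveal evidence beyond the average effect. arXiv:2412.16352, 2024.
- J. B. Copas. Randomization models for the matched and unmatched 2×2 tables. *Biometrika*, 1973.
- P. Ding and L. W. Miratrix. Model-free causal inference of binary experimental data. *Scandinavian Journal of Statistics*, 2019.
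- J. Du and X. Li. Sharp design-based inference for quantiles of individual treatment effects. arXiv:2611.00607, 2026.
- Y. Fan and S. S. Park. Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*, 2010.
- R. Freivalds. Probabilistic machines can use less running time. *IFIP Congress*, 1977.
- J. J. Heckman, J. Smith and N. Clements. Making the most out of programme evaluations and social experiments. *Review of Economic Studies*, 1997.
- N. Kallus. What's the harm? Sharp bounds on the fraction negatively affected by treatment. *NeurIPS*, 2022.
- G. D. Makarov. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and Its Applications*, 1982.
- D. Pollard. *A User's Guide to Measure Theoretic Probability*. Cambridge University Press, 2002.
- H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the AMS*, 1952.
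- J. Whitehead. Supplementary analysis at the conclusion of a sequential clinical trial. *Biometrics*, 1986.
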